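# On the Size of Case Bases: Superpolynomial Lower Bounds for All Similarity Measures on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globig and Lange showed that a suitable similarity measure represents each language of an indexed family by at most two cases. Their cases are code words of unbounded length. We ask whether a suitable measure can keep case bases small when the cases have the same length as the objects to be classified.

The answer is negative for very simple classes. For every similarity measure on $\{0,1\}^n$, some quadratic form over $\mathbb F_2$ needs $n^{\Omega(\log n)}$ cases, whereas a suitable measure represents every linear form by at most one. For each fixed $\varepsilon>0$, the same lower bound holds for finite automata with $n^{1+\varepsilon}$ states. If the $j$ most similar cases are retrieved and combined with the query by an arbitrary fixed rule, the bound is $n^{\Omega(\log n/\log 2j)}$.

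We also let the learner change its measure. For an explicit class of concepts described by $D$ bits, one case suffices if the measure may carry $D-n+2$ bits about the target, while $n^{\Omega(\log n)}$ cases are needed if it may carry only $D-n^{1+\varepsilon}$ bits. The lower bounds concern exact representation or very small error.

## 1 Introduction

A case-based classifier divides its knowledge between stored examples and a similarity measure. How this division works, and how the result compares with a symbolic description, is a basic question of the field (cf. [8], [15]).

Globig and Lange [6] studied this question under the assumption that the measure is fixed before the target is known. They proved that every indexed family of languages is representable with at most two cases per language, and is learnable from positive and negative examples (see also [5]). Fixing the measure was meant to exclude encoding tricks. In their construction, however, the encoding reappears in the cases: one stored word serves as a name of the target.

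In a fixed attribute space $\{0,1\}^n$ a case is usually too short to name the target, so the knowledge has to be spread over several cases. This leads to the following problem, which Globig and Lange took up in [7]. Given a class of Boolean functions, can one design a measure under which each member has a case base of polynomial size? If this were possible whenever the members have short symbolic descriptions, then choosing the right measure would make cases as succinct as rules.

Strong lower bounds are known for particular measures. Hajnal, Liu and Turán [9] proved exponential bounds for the Hamming and Euclidean distances. DiCicco, Podolskii and Reichman [4] treated voting among several neighbours, and Anthony [2] recently sharpened several of the known bounds. Such results concern functions that are hard for a given distance. They cannot settle our problem, since any single function is represented by at most one case under a measure tailored to it.

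For arbitrary measures one can count case bases. A class of $2^D$ concepts needs about $D/n$ cases, which is less than the length of a symbolic description. We are not aware of an earlier superpolynomial bound that holds for all measures and for a class with polynomial-size circuits.

We prove such bounds. The measure may be asymmetric, noncomputable and designed for the class. For cases of length $n$ and fixed $\varepsilon>0$, Section 3 gives the following.

| Class of concepts on $\{0,1\}^n$ | Cases needed under the best measure |
|---|---|
| linear forms over $\mathbb F_2$ | $1$ |
| bilinear, hence quadratic, forms over $\mathbb F_2$ | $n^{\Omega(\log n)}$ |
| finite automata with $n^{1+\varepsilon}$ states | $n^{\Omega(\log n)}$ |
| depth-three circuits of a suitable polynomial size | $n^{\Omega(\log\log n)}$ |

The lower bounds follow from one theorem about families of nearly uncorrelated concepts (Theorem 9). It also covers systems that retrieve several cases and adapt them to the query. In Section 4 we draw consequences for learning. In particular, we treat learners that change their measure, a direction proposed at the end of [6].

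The proof finds many concepts that nearly agree on many queries. Arguments of this kind are common in communication complexity (cf. [12]). The closest one is the rectangle bound of Impagliazzo and Williams [10] (see also [13]), which gives nothing here because there are as many possible cases as queries. Our main step is a lemma that shrinks case bases while retaining many concepts and many queries. Its entropy argument is a variant of correlation rounding [3], [14].

## 2 Preliminaries

We write $\log$ for the binary logarithm and $|B|$ for the cardinality of a set $B$. Let $X$ be a finite set of *queries* with a probability distribution $\nu$. On $\{0,1\}^n$ we use the uniform distribution.

A *concept* is a function $f:X\to\{+1,-1\}$. A function $q:X\to\mathbb F_2$ is identified with the concept that is $+1$ exactly where $q=1$. For $\nu(Y)>0$ we set
$$\operatorname{dist}_Y(f,h)=\nu\{x\in Y\mid f(x)\ne h(x)\}/\nu(Y).$$
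For real functions on $X$, let $\langle u,v\rangle=\sum_x\nu(x)u(x)v(x)$.

We recall the standard semantics used in [6].

**Definition 1.** A *similarity measure* $\sigma$ assigns a number in $[0,1]$ to each pair of nonempty binary words. A *case* is a word labelled positive or negative, and a *case base* is a finite set of cases. A case base accepts $x$ iff it contains a positive case $c$ such that $\sigma(c,x)>0$ and $\sigma(c,x)>\sigma(c',x)$ for all its negative cases $c'$.

Our lower bounds hold in a more general model.

**Definition 2.** A *retrieval system* on $X$ consists of a finite set $C$ of possible cases, an integer $j\ge1$, a linear order $<_x$ on $C$ for each $x\in X$, and an *adaptation rule* $\Psi$ with values $\pm1$.

For $U\subseteq C$, let $\operatorname{top}_x(U)$ consist of the first $j$ elements of $U$ under $<_x$, or of all elements if $|U|<j$. The case base $U$ describes the concept
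$$h_U(x)=\Psi(x,\operatorname{top}_x(U)).$$
We speak of a *$(w,j)$-system* if $j\le|C|\le2^{w-3}$.

A concept $f$ *needs $k$ cases at error $\delta$* if every $U$ with $\operatorname{dist}_X(f,h_U)\le\delta$ has $|U|\ge k$. If no error is mentioned, then $\delta=0$.

Every similarity measure, used with words of length at most $t$, gives a $(t+5,1)$-system. Order the cases by decreasing similarity to $x$, with negative cases first in a tie. Let $\Psi$ accept iff the retrieved case is positive and has positive similarity to $x$. Larger values of $j$ cover plain and weighted voting among $j$ neighbours. The lower bounds do not require stored labels to be correct.

**Definition 3.** Let $d>0$. A family $F$ of concepts is *$d$-separated* if $\langle f,f'\rangle\le2^{-d}$ for all distinct $f,f'\in F$.

The next two lemmas are versions of the Johnson and Gilbert–Varshamov bounds of coding theory.

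**Lemma 4.** *Let $F$ be $d$-separated and $\nu(Y)\ge2^{3-d}$. If some concept $h$ satisfies $\operatorname{dist}_Y(f,h)\le1/4$ for all $f\in F$, then $|F|\le8/\nu(Y)$.*

*Proof.* Assume $F\neq\emptyset$, and let $u$ be the average of its members. Then $\langle u,h1_Y\rangle\ge\nu(Y)/2$. By the Cauchy–Schwarz inequality,
$$\nu(Y)/4\le\langle u,u\rangle\le1/|F|+2^{-d}\le1/|F|+\nu(Y)/8.\qquad\square$$

**Lemma 5.** *Let $u\mapsto q_u$ be a linear map from a finite $\mathbb F_2$-vector space $V$ to the functions $X\to\mathbb F_2$, and let $d>0$. Suppose that $\mathbb E_x(-1)^{q_u(x)}>2^{-d}$ holds for at most a fraction $\pi$ of all $u\in V$. Then at least $1/\pi$ of the concepts $q_u$ form a $d$-separated family.*

*Proof.* The inner product of the concepts $q_u$ and $q_v$ is $\mathbb E_x(-1)^{q_{u+v}(x)}$. Choose vectors greedily. Each choice excludes at most $\pi|V|$ vectors, among them all that define the same concept. □

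## 3 Case-Based Representability

The representative cases of [6] still work on the cube if there are enough points to name the concepts.

**Proposition 6.** *There is a similarity measure on $\{0,1\}^n$ under which every linear form over $\mathbb F_2$ is represented by at most one correctly labelled case.*

*Proof.* Take two copies of $\mathbb F_2^n\setminus\{0\}$ and join $u$ to $a$ if $u\cdot a=1$. This bipartite graph is regular, so it has a perfect matching $u\mapsto a_u$. Set $\sigma(a_u,x)=u\cdot x\in\{0,1\}$. The positive case $a_u$ represents $x\mapsto u\cdot x$, and the empty case base represents the zero form. □

To see the difficulty in proving lower bounds, consider the argument of [10] for $j=1$. First discard the concepts that use a rare case. Among the remaining cases, some $a$ is ranked first by a fraction $1/|C|$ of the queries. All remaining concepts that use $a$ agree on these queries. If $|C|$ is much smaller than $|X|$, one can apply Lemma 4. For $|C|\ge|X|$, however, we may have found just one query.

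We therefore need a set of queries whose measure depends on the size of the case bases and not on $|C|$.

### 3.1 Shrinking Case Bases

Suppose each $f\in F$ has a case base $U_f\subseteq C$. For a distribution $\mu$ on $F$ and a set $E\subseteq F$ with $\mu(E)>0$, write
$$\alpha_c=\mu\{f\mid c\in U_f\},\qquad \alpha_c^E=\mu\{f\in E\mid c\in U_f\}/\mu(E).$$
We first choose $\mu$ so that no concept has large weight, and so that conditioning makes only few cases of a typical case base much more likely.

**Lemma 7.** *Let $F$ be finite and nonempty, $|C|=W$, and $1\le|U_f|\le k$ for all $f\in F$. For every $\theta>0$ there is a distribution $\mu$ on $F$ with the following properties.*

(1) *$\mu(f)\le(eW)^{k/\theta}/|F|$ for all $f\in F$.*

(2) *If $\mu(E)>0$, $\Lambda>e$ and $N=\{c\mid\alpha_c^E>\Lambda\alpha_c\}$, then*
$$\sum_{c\in N}\alpha_c^E\le\theta\,\frac{\ln(e/\mu(E))}{\ln(\Lambda/e)}.$$

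*Proof.* With the convention $0\ln0=0$, define
$$\Phi(\mu)=-\sum_c\alpha_c\ln\alpha_c,\qquad H(\mu)=-\sum_f\mu(f)\ln\mu(f),\qquad G=\Phi-\theta H.$$
For any distribution, $s=\sum_c\alpha_c$ lies in $[1,k]$. By concavity, $\Phi\le s\ln(W/s)\le k\ln W$. Let $\mu$ minimize the continuous function $G$. Comparison with the uniform distribution gives
$$G(\mu)\le k\ln W-\theta\ln|F|.$$

We prove (1). Among the distributions with the same support, $\mu$ is an interior minimum of a differentiable function. Hence the partial derivative
$$\sum_{c\in U_f}\bigl(\ln(1/\alpha_c)-1\bigr)+\theta\bigl(\ln\mu(f)+1\bigr)$$
has the same value for all $f$ in the support. Averaging with respect to $\mu$ shows that this value is $G(\mu)-s+\theta$. Since $\alpha_c\le1$, we obtain $\theta\ln\mu(f)\le G(\mu)+k$, and (1) follows.

We prove (2). Let $p=\mu(E)$. If $p=1$, then $N$ is empty. Otherwise let $\mu'$ and $\mu''$ be $\mu$ conditioned on $E$ and on $F\setminus E$. Minimality gives $G(\mu)\le pG(\mu')+(1-p)G(\mu'')$. As $\mu'$ and $\mu''$ have disjoint supports, this says
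$$\Phi(\mu)-p\Phi(\mu')-(1-p)\Phi(\mu'')\le\theta\Bigl(p\ln\frac1p+(1-p)\ln\frac1{1-p}\Bigr)\le\theta p\ln\frac ep.$$
Let $\psi(t)=t\ln t-t+1$, which is nonnegative for $t\ge0$. Since $\alpha_c=p\alpha_c^E+(1-p)\alpha_c^{F\setminus E}$, the left side equals
$$\sum_{c:\ \alpha_c>0}\alpha_c\Bigl(p\,\psi(\alpha_c^E/\alpha_c)+(1-p)\,\psi(\alpha_c^{F\setminus E}/\alpha_c)\Bigr).$$
For $t>\Lambda$ we have $\psi(t)\ge t\ln(\Lambda/e)$. Thus the sum is at least $p\ln(\Lambda/e)\sum_{c\in N}\alpha_c^E$. □

The idea of the next lemma is easiest to see for $j=1$. We fix a case $a$, keep the concepts that use it, and keep the queries that rank it unusually early. Before conditioning, a random case base is unlikely to contain any case that such a query ranks before $a$. After conditioning, the only serious competitors of $a$ are therefore the cases that have become much more likely. By Lemma 7 a typical case base contains few of them, and all its other cases can be dropped.

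**Lemma 8.** *Consider a retrieval system with $W$ possible cases that retrieves $j$ cases, and let $2^w\ge4W$. Let $F$ be finite and nonempty, with $j\le|U_f|\le k$ for all $f\in F$. Let $k'\ge1$ and $2^\ell\ge32k^2$.*

*Then there are a nonempty $F'\subseteq F$, a set $Y\subseteq X$, a set $P$ of $j$ cases, and case bases $U'_f$ with $P\subseteq U'_f\subseteq U_f$ for $f\in F'$, such that*

(1) *$|U'_f|<j+k'$ for all $f\in F'$,*

(2) *$\operatorname{dist}_Y(h_{U_f},h_{U'_f})\le2^{-\ell-1}$ for all $f\in F'$,*

(3) *$\nu(Y)\ge2^{-3j\ell}$,*

(4) *$\log|F'|\ge\log|F|-2jw-12jkw^2/(k'\ell)$.*

*Proof.* Note that $w\ge2$ and $\ell\ge5$. Set
$$\theta=\frac{k'\ell}{12jw},\qquad\Lambda=2^\ell,\qquad\eta=2^{-2\ell-3},$$
and take $\mu$ from Lemma 7. The numbers $\alpha_c$ always refer to this $\mu$. We say that $c$ *occurs in* $E\subseteq F$ if $c\in U_f$ for some $f\in E$.

*Claim:* For $i=0,\dots,j$ there are distinct cases $a_1,\dots,a_i$ and sets $E_i\subseteq F$, $Y_i\subseteq X$ with the following properties. Here $R_i$ denotes the set of cases other than $a_1,\dots,a_i$ that occur in $E_i$.

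- (a) $\mu(E_i)\ge2^{-iw}$, and $a_1,\dots,a_i\in U_f$ for all $f\in E_i$.
- (b) $\nu(Y_i)\ge2^{-3i\ell}$.
- (c) $\sum_{c\in R_i,\ c<_xa_t}\alpha_c\le\eta$ for all $x\in Y_i$ and $1\le t\le i$.

Start with $E_0=F$ and $Y_0=X$. Suppose the claim holds for some $i<j$, and let $p=\mu(E_i)$.

We first prune $E_i$. Whenever a case $c$ occurs in the remaining set, but the remaining concepts that use it have total weight less than
$$\frac p4\Bigl(\frac{\alpha_c}k+\frac1W\Bigr),$$
we delete those concepts. Each case causes at most one deletion. Since $\sum_c\alpha_c\le k$, the deleted weight is at most $p/2$.

Let $E^*$ be the remaining set, and let $R\subseteq R_i$ consist of the cases other than $a_1,\dots,a_i$ that occur in $E^*$. For $c\in R$ put $p_c=\mu\{f\in E^*\mid c\in U_f\}/p$. Then
$$p_c\ge\frac{\alpha_c}{4k},\qquad p_c\ge2^{-w},\qquad\frac12\le\sum_{c\in R}p_c\le k.$$
The lower bound on the sum holds because every case base has more than $i$ elements.

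For each query $x$, define
$$S(x)=\Bigl\{a\in R\Bigm|\sum_{c\in R,\ c<_xa}\alpha_c\le\eta\Bigr\}.$$
This is an initial segment of $R$ under $<_x$. If $S(x)\ne R$, the first case outside it shows that $\sum_{a\in S(x)}\alpha_a>\eta$. If $S(x)=R$, then $\sum_{a\in S(x)}p_a\ge1/2$. In both situations,
$$\sum_{a\in S(x)}p_a\ge\frac\eta{4k}.$$
Average over $x\in Y_i$ and use $\sum_{a\in R}p_a\le k$. We find a case $a_{i+1}\in R$ such that $Y_{i+1}=\{x\in Y_i\mid a_{i+1}\in S(x)\}$ satisfies
$$\nu(Y_{i+1})\ge\frac\eta{4k^2}\,\nu(Y_i)\ge2^{-3\ell}\nu(Y_i).$$
This gives (b). Put $E_{i+1}=\{f\in E^*\mid a_{i+1}\in U_f\}$. Property (a) follows from $p_{a_{i+1}}\ge2^{-w}$. Property (c) follows from $R_{i+1}\subseteq R\subseteq R_i$ and the definition of $S(x)$. The claim is proved.

Now let $E=E_j$, $Y=Y_j$ and $P=\{a_1,\dots,a_j\}$. Then (3) holds. For $f\in E$ set
$$U'_f=P\cup(U_f\cap N),\qquad\text{where } N=\{c\mid\alpha_c^E>\Lambda\alpha_c\}.$$
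Draw $f$ from $\mu$ conditioned on $E$. By Lemma 7(2),
$$\mathbb E\,|U_f\cap N|\le\theta\,\frac{jw+\log e}{\ell-\log e}\le\frac{4\theta jw}\ell=\frac{k'}3.$$
By Markov's inequality, (1) fails with probability at most $1/3$.

For $x\in Y$, let $a(x)$ be the last element of $P$ under $<_x$. Call $(f,x)$ *bad* if some case in $U_f\setminus U'_f$ precedes $a(x)$. Such a case belongs to $R_j\setminus N$. Hence, by (c), for each $x\in Y$,
$$\Pr_f[(f,x)\text{ is bad}]\le\sum_{c\in R_j\setminus N,\ c<_xa(x)}\alpha_c^E\le\Lambda\eta=2^{-\ell-3}.$$
Since $P\subseteq U_f$ has $j$ elements, no member of $\operatorname{top}_x(U_f)$ comes after $a(x)$. So $\operatorname{top}_x(U_f)=\operatorname{top}_x(U'_f)$ whenever $(f,x)$ is not bad. By Markov's inequality, (2) fails with probability at most $1/4$.

Let $F'$ consist of the $f\in E$ that satisfy (1) and (2). Then $\mu(F')\ge\mu(E)/4\ge2^{-2jw}$. By Lemma 7(1), each concept has weight at most $2^{wk/\theta}/|F|$. This gives (4). □

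### 3.2 The Lower Bound

We repeat the shrinking step until all remaining concepts have the same case base.

**Theorem 9.** *Let $g\ge2$ and $r,j\ge1$ be integers, and suppose that*
$$2^\ell\ge32(g^r+j)^2\qquad\text{and}\qquad d\ge(5j)^r\ell.$$
*Let $F$ be a nonempty $d$-separated family. Suppose that, in some $(w,j)$-system, every $f\in F$ has a case base $U_f$ with $|U_f|<g^r$ and $\operatorname{dist}_X(f,h_{U_f})\le2^{-d}$. Then*
$$\log|F|\le d+2rjw+\frac{12rj(j+g)w^2}{\ell}.$$

*Proof.* We may assume $d=(5j)^r\ell$, since lowering $d$ to this value preserves the hypotheses.

Add $j$ dummy cases to the system and to every case base. They come last in every order and are ignored by $\Psi$, so the described concepts do not change. The number $W$ of possible cases now satisfies $4W\le2^w$.

For $0\le i\le r$ put $\ell_i=(5j)^{r-i}\ell$. We construct nonempty families $F_i$, sets $X_i$ of queries, and case bases $U_f^i$ such that, for all $f\in F_i$,
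$$j\le|U_f^i|<j+g^{r-i}\qquad\text{and}\qquad\operatorname{dist}_{X_i}(f,h_{U_f^i})\le2^{-\ell_i}.$$
For $i=0$ take $F$, $X$ and the padded case bases.

For $i\ge1$, apply Lemma 8 to $F_{i-1}$ and the case bases $U_f^{i-1}$, with $\nu$ conditioned on $X_{i-1}$. Use $k=j+g^{r-i+1}$, $k'=g^{r-i}$, and $\ell_i$ in place of $\ell$. Call the results $F_i$, $X_i\subseteq X_{i-1}$ and $U_f^i$. The size condition is part (1) of the lemma. By parts (2) and (3),
$$\operatorname{dist}_{X_i}(f,h_{U_f^i})\le2^{3j\ell_i}\,2^{-\ell_{i-1}}+2^{-\ell_i-1}=2^{-2j\ell_i}+2^{-\ell_i-1}\le2^{-\ell_i}.$$
This completes the construction. Since $k/k'\le j+g$ and $\ell_i\ge\ell$ in every step, part (4) yields
$$\log|F_r|\ge\log|F|-2rjw-\frac{12rj(j+g)w^2}\ell.$$

After the last step, every case base has exactly $j$ elements and contains the set $P$ of that step. Therefore $\operatorname{dist}_{X_r}(f,h_P)\le2^{-\ell}\le1/4$ for all $f\in F_r$. Moreover,
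$$\log\frac1{\nu(X_r)}\le3j\sum_{i=1}^r\ell_i\le\frac{3jd}{5j-1}\le\frac{3d}4\le d-3,$$
because $d\ge25$. Lemma 4 gives $|F_r|\le2^d$, and the theorem follows. □

The steps together reduce the case bases by a factor of about $g^r$, while their costs in $\log|F|$ only add up. This is why the bound exceeds the one obtained by counting. The following form is convenient for applications.

**Corollary 10.** *There is an absolute constant $\tau_0$ with the following property. Let $\tau_0\le\tau\le d\le w$, and let $F$ be $d$-separated with $\log|F|\ge\tau w^2/d$. Then, in every $(w,j)$-system, some $f\in F$ needs*
$$\tau^{\log\tau/(40\log5j)}$$
*cases at error $2^{-d}$.*

*Proof.* We distinguish two cases.

*Case 1:* $(5j)^8>\tau$. The asserted bound is less than $\tau$. Distinct members of $F$ have distance at least $1/4$, so no case base serves two of them. There are at most $2^{wk}$ case bases with at most $k$ cases. Hence some member needs $\log|F|/w\ge\tau$ cases.

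*Case 2:* $(5j)^8\le\tau$. Set
$$g=\lfloor\tau^{1/4}\rfloor,\qquad r=\Bigl\lfloor\frac{\log\tau}{4\log5j}\Bigr\rfloor,\qquad\ell=d\tau^{-1/4}.$$
Then $r\ge2$, $(5j)^r\ell\le d$ and $\ell\ge\tau^{3/4}$. For large $\tau$ we have $j\le\tau^{1/8}\le g$ and $2^\ell\ge32(g^r+j)^2$.

Suppose fewer than $g^r$ cases suffice for every member. Theorem 9 and $d\le w\le w^2/d$ give
$$\log|F|\le\bigl(1+2rj+24rj\tau^{1/2}\bigr)\frac{w^2}d\le27\,\tau^{5/8}\log\tau\cdot\frac{w^2}d.$$
For large $\tau$ this contradicts the hypothesis. Finally, $g\ge\tau^{1/5}$ and $r\ge\log\tau/(8\log5j)$, so $g^r$ is at least the asserted bound. □

### 3.3 Forms, Automata and Circuits

From now on $X=\{0,1\}^n$ and $n$ is sufficiently large. The required size of $n$ and the constants in $\Omega(\cdot)$ depend only on the fixed parameters $\varepsilon$ and $c$, never on the system.

For $n=2m$, the *bilinear forms* are the functions $q_M(y,z)=y^{\mathsf T}Mz$, where $y,z\in\mathbb F_2^m$ and $M$ is an $m\times m$ matrix over $\mathbb F_2$. Each is described by $n^2/4$ bits.

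**Theorem 11.** *Fix $0<\varepsilon<1/2$, and let $n$ be even. In every $(w,j)$-system with $w\le n^{3/2-\varepsilon}$, some bilinear form needs $n^{\Omega(\log n/\log2j)}$ cases, even at error $2^{-n/8}$. In particular, for every similarity measure on $\{0,1\}^n$, some bilinear form needs $n^{\Omega(\log n)}$ cases.*

*Proof.* We have $\mathbb E(-1)^{q_M}=\Pr_z[Mz=0]=2^{-\operatorname{rank}M}$. A matrix of rank at most $d$ is a product of an $m\times d$ and a $d\times m$ matrix, so there are at most $2^{nd}$ of them. By Lemma 5, for each integer $d\ge1$ there is a $d$-separated family $F$ of bilinear forms with
$$\log|F|\ge n^2/4-nd.\tag{$*$}$$
We may assume $w=n^{3/2-\varepsilon}$. Take $d=\lfloor n/8\rfloor$ and $\tau=n^\varepsilon$. Then $\log|F|\ge n^2/8$, while $\tau w^2/d=O(n^{2-\varepsilon})$. Corollary 10 applies. □

For odd $n$ the same proof works with one variable ignored.

The theorem shows that case bases of polynomial size require the retrieval of $n^{\Omega(1)}$ cases per query, whatever the adaptation rule. On the other hand, $j=n/2$ suffices: store the numbered rows of $M$, retrieve all of them, and let $\Psi$ evaluate the form.

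**Theorem 12.** *Fix $\varepsilon>0$. In every $(w,j)$-system with $w\le n^{1+\varepsilon/3}$, some language $L\subseteq\{0,1\}^n$ with a deterministic finite automaton of at most $n^{1+\varepsilon}$ states needs $n^{\Omega(\log n/\log2j)}$ cases.*

*Proof.* Let $b=\lfloor\varepsilon\log n\rfloor$ and $m=\lfloor n/b\rfloor$. Let $x^1,\dots,x^m$ be the first $m$ blocks of length $b$ in $x$. For tables $u_1,\dots,u_m:\{0,1\}^b\to\mathbb F_2$, put
$$q_u(x)=u_1(x^1)+\dots+u_m(x^m).\tag{$**$}$$
An automaton for $\{x\in\{0,1\}^n\mid q_u(x)=1\}$ remembers the number of the current block, the part of that block already read, and the sum so far. It has $O(m2^b)=o(n^{1+\varepsilon})$ states.

Let $\beta_i$ be the mean of $(-1)^{u_i}$, so that $\mathbb E(-1)^{q_u}=\prod_i\beta_i$. For uniformly random tables the $\beta_i$ are independent, and Hoeffding's inequality gives $\Pr[|\beta_i|>1/2]\le2e^{-2^b/8}$. The product exceeds $2^{-m/2}$ only if more than $m/2$ of these events occur. This has probability at most
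$$2^m\bigl(2e^{-2^b/8}\bigr)^{m/2}\le2^{-m2^b/16}.$$
By Lemma 5 there is a $d$-separated family with $d=m/2$ and $\log|F|=\Omega(n^{1+\varepsilon}/\log n)$.

Take $w=n^{1+\varepsilon/3}$ and $\tau=n^{\min(\varepsilon,1)/4}$. Then $\tau\le d\le w$ and $\tau w^2/d=O(n^{1+11\varepsilon/12}\log n)$. Corollary 10 applies. □

Since $\varepsilon$ may be large, no fixed polynomial bound on the length of cases permits polynomial case bases for all automata of polynomial size.

Disjunctive normal forms behave differently. Take the $3^n$ terms as possible cases, let $x$ rank the terms it satisfies first, and accept iff the retrieved term is satisfied. In this $(O(n),1)$-system, a formula with $s$ terms has a case base of size at most $s$. One more level of gates already rules out such a system.

**Theorem 13.** *Fix an integer $c\ge1$. In every $(n^c,1)$-system, some function computed by an OR–AND–OR circuit of size $n^{O(c)}$ needs $n^{\Omega(\log\log n)}$ cases.*

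*Proof.* Let $t=\lceil\log n\rceil$, and use $(**)$ with $m=t$ blocks of length $b=(2c+3)t$. Each condition on the value of one table is a conjunction of at most $2^b$ clauses. Taking the disjunction over the $2^{t-1}$ value patterns with sum $1$ gives a circuit of the required form.

By Hoeffding's inequality, the probability that some $|\beta_i|$ exceeds $2^{-t}$ is at most $2t\exp(-n^{2c+1}/2)$. Lemma 5 gives a $t^2$-separated family with $\log|F|\ge n^{2c+1}/2$.

Consider Theorem 9 with
$$j=1,\qquad w=n^c,\qquad d=t^2,\qquad g=n,\qquad r=\lfloor(\log t)/3\rfloor,\qquad\ell=t^{6/5}.$$
Its numerical hypotheses hold, since $5^r\le t^{4/5}$ and $rt=o(\ell)$. Its upper bound on $\log|F|$ is $o(n^{2c+1})$. Hence some member of $F$ needs $n^r$ cases. □

## 4 Case-Based Learnability

The bounds of Section 3 do not depend on how a case base is found. They therefore apply to every case selection strategy.

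### 4.1 Learning with a Fixed Measure

The languages $L_M=\{x\in\{0,1\}^n\mid q_M(x)=1\}$, for even $n$ and $M\neq0$, form an indexed family. By [6, Theorem 18], this family is case-based learnable with a fixed measure from informant, that is, from any enumeration of all words with their labels.

We also consider *mistake-driven* learners. Such a learner starts with the empty case base, classifies a sequence of words from $\{0,1\}^n$, and changes its case base only after a mistake.

**Theorem 14.** *Let $\sigma$ be any similarity measure and $c$ a constant. For every sufficiently large even $n$ there is a matrix $M\ne0$ with the following properties.*

(1) *Every case base that describes $L_M$ contains a word longer than $n^{4/3}$ or has $n^{\Omega(\log n)}$ cases. In particular, this holds for the final case base of every successful strategy on every informant for $L_M$.*

(2) *Every mistake-driven learner that uses $\sigma$, and after each mistake adds at most $n^c$ cases of length $n$ and deletes any number of cases, can be forced to make $n^{\Omega(\log n)}$ mistakes on $L_M$.*

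*Proof.* The labelled words of length at most $n^{4/3}$ give an $(n^{7/5},1)$-system. Take $M$ from Theorem 11. It is nonzero, since the empty case base represents the zero form. This proves (1).

For (2), present a misclassified word as long as there is one. After $t$ mistakes the case base has at most $tn^c$ cases. By the choice of $M$, it cannot be correct on $\{0,1\}^n$ before $tn^c$ reaches the bound of Theorem 11. □

For comparison, the halving algorithm [11] makes at most $n^2/4$ mistakes on this class.

### 4.2 Learning with a Changing Measure

A learner may also adjust parameters of its measure (cf. [16]). If the parameters can hold the whole target, representation is trivial. We ask how much they must hold for case bases to become small.

**Definition 15.** A *$p$-tunable $(w,j)$-system* is a list of at most $2^p$ $(w,j)$-systems. A hypothesis consists of one system from the list and a case base for it. A concept needs $k$ cases if it needs $k$ cases in each system of the list.

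**Lemma 16.** *Corollary 10 holds for $p$-tunable systems if its size hypothesis is replaced by $\log|F|\ge p+\tau w^2/d$.*

*Proof.* Suppose every member has a sufficiently accurate case base below the bound in some system of the list. Then one system serves at least $2^{-p}|F|$ members, contrary to Corollary 10. □

For bilinear forms, the lower bound survives even if the measure carries all but a vanishing fraction of the $n^2/4$ bits of the target.

**Theorem 17.** *Fix $0<\varepsilon<1/2$. Let $n$ be even and $0\le p\le n^2/4-n^{3/2+\varepsilon}$. In every $p$-tunable $(2n,j)$-system, some bilinear form needs $n^{\Omega(\log n/\log2j)}$ cases.*

*Proof.* Use $(*)$ with $d=\lfloor n^{1/2+\varepsilon}/2\rfloor$. Then $\log|F|-p\ge n^{3/2+\varepsilon}/2$. For $w=2n$ and $\tau=n^\varepsilon$ we have $\tau w^2/d=O(n^{3/2})$. Lemma 16 applies. □

A construction of Alon, Goldreich, Håstad and Peralta [1] gives a sharper transition. Let $n=2m$, and identify the field $\mathbb F_{2^m}$ with the vector space $\mathbb F_2^m$. Let $2\le t\le2^{n/4}$. The class $\mathcal P_{n,t}$ consists of the concepts
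$$q_u(y,z)=u(y)\cdot z,$$
where $u$ is a polynomial of degree less than $t$ over this field and the dot is the inner product over $\mathbb F_2$. Each concept is described by $D=tm$ bits.

**Theorem 18.** *Fix $0<\varepsilon<1$.*

(1) *There is a list of $2^{D-n+2}$ similarity measures such that every member of $\mathcal P_{n,t}$ is represented, under one of them, by at most one correctly labelled case of length $n$.*

(2) *If $0\le p\le D-n^{1+\varepsilon}$, then in every $p$-tunable $(2n,j)$-system some member of $\mathcal P_{n,t}$ needs $n^{\Omega(\log n/\log2j)}$ cases.*

*Proof.* For $u\ne0$ we have
$$\mathbb E(-1)^{q_u}=\Pr_y[u(y)=0]\le t2^{-m}\le2^{-n/4}.$$
Since $q_u$ is linear in $u$, the class has $2^D$ members and is $(n/4)$-separated. Moreover, every nonzero member has at least $2^{n-2}$ positive points.

For (1), divide the class into groups of $2^{n-2}$ concepts. Within each group, greedily assign distinct positive points $a_u$ to the nonzero members $q_u$. Define the measure of the group by $\sigma(a_u,x)=q_u(x)$, and by $0$ elsewhere. Then the positive case $a_u$ represents $q_u$. The zero concept uses the empty case base.

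For (2), apply Lemma 16 with $d=n/4$, $w=2n$ and $\tau=n^\varepsilon/16$. Here $\tau w^2/d=n^{1+\varepsilon}$. □

## 5 Conclusion

With cases of unbounded length, a fixed similarity measure can represent every language of an indexed family by two cases. We have shown that on a fixed attribute space even polynomially many cases do not suffice for quadratic forms or small automata, however the measure is chosen. Retrieving $n^{o(1)}$ cases and adapting them arbitrarily does not change this. For the class of Theorem 18, case bases of size polynomial in $n$ exist only if the measure carries all but $n^{1+o(1)}$ bits of the target. In this sense, the encoding that the fixed-measure model was designed to exclude is necessary for succinctness.

Two questions remain open. First, we have no matching upper bounds, and we expect that bilinear forms need exponentially many cases. Our proof loses a constant factor in the exponent of the error at each step, which limits it to $O(\log n)$ steps. Second, the argument requires very small error. We do not know whether, under some measure, polynomially many cases of length $n$ can approximate every bilinear form to within a small constant error.
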